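\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\emptyset\varnothing
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\cl{\operatorname{cl}}
\def\conv{\operatorname{conv}}
\def\supp{\operatorname{supp}}
\def\dist{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Simultaneous testing for stationary processes,\\ and the failure of minimum-distance tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sample is drawn from an unknown stationary ergodic process. Ryabko gave a criterion for a hypothesis to have a consistent test against all other ergodic processes. He also stated that, whenever the criterion holds, it is enough to compare the distance from the sample to the hypothesis with a threshold. We show that this second statement is false. It fails for symmetric two-state Markov chains, at every level and for every metric that induces the same topology. Moreover, the consistency of his test is not invariant under affine homeomorphisms of the space of stationary processes, so no criterion of the same kind describes it.

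The criterion for the existence of a test is nevertheless true, and we strengthen it. One sequence of confidence sets tests all the hypotheses that satisfy it, and the probability of ever rejecting any true hypothesis is at most $\alpha$. We then characterize the closed limits that confidence sets can attain. Finally, we show that simultaneous testing does not extend to general pairs of hypotheses: every confidence set is inconsistent on some pair that has a uniformly consistent test.
\end{abstract}
\centerline{\em Keywords: Hypothesis testing, ergodic processes, confidence sets, distributional distance.}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ take values in a finite alphabet, and that all we know about their distribution is that it is stationary and ergodic. A hypothesis is a set $H$ of such distributions. A test of $H$ at level $\alpha$ is \emph{consistent} if it rejects with probability at most $\alpha$ under each member of $H$, for each $n$, and rejects from some $n$ on, almost surely, under each ergodic process outside $H$.

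For i.i.d.\ samples one method solves all the solvable problems of this kind. Draw a confidence ball around the empirical distribution, and reject the closed hypotheses that miss it. This is a minimum-distance test. It is also simultaneous: the ball does not depend on the hypothesis, so one may examine any number of hypotheses, and choose them after seeing the data. We ask which of these two features remains available for stationary ergodic processes.

\noindent{\bf Prior work.}
Our starting point is Theorem~1 of Ryabko \cite{r09}; see also \cite{r12} and \cite[Chapter~5]{book}. It makes two assertions. The first is that $H$ has consistent tests at all levels if and only if the ergodic decomposition of every process in the closure of $H$ is concentrated on $H$. We call such hypotheses \emph{testable}. The second is that a specific test, based on the empirical distributional distance to $H$, is consistent for every testable $H$. The sufficiency of the criterion is deduced from the second assertion. Likewise, \cite[Theorem~2]{r09} and \cite{r14} assert that choosing the nearer of two disjoint testable hypotheses is uniformly consistent. We know of no earlier counterexample to these assertions.

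Other work on the existence of tests includes \cite{dp,boe,rr} for i.i.d.\ data and \cite{kief,nob} for ergodic data. Recently Yao separated weak from strong asymptotic testability \cite{yao1}, and showed that uniform testability implies testability at every fixed level \cite{yao2}. These works fix the hypotheses before constructing a procedure. Testing many hypotheses with one confidence set goes back to Scheff\'e \cite{sch}, and confidence sets valid at all times go back to Darling and Robbins \cite{dr}. Recent confidence sequences for time series, such as \cite{ks}, concern a given parameter and have asymptotic coverage.

The closest precedent we know for our construction is in algorithmic randomness. There, the infimum of Levin's uniform test over an effectively compact class of measures is a universal test for the class \cite{bghrs}. We use compactness in the same way, but our hypotheses need not have any effective description.

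\noindent{\bf The results.}
The main results can be summarized as follows; precise statements are in Section~\ref{s:main}.

\noindent{\bf Theorem.} The family of symmetric two-state Markov chains is testable, but no minimum-distance test for it is consistent, whichever metric is used for the topology of the distributional distance. On the other hand, a single sequence of confidence sets yields consistent tests of all testable hypotheses at once.

Thus the second assertion of \cite[Theorem~1]{r09} is false, and the first receives a new proof in a stronger form. The same is the case for uniform testing. We also determine how much can be saved of the original test. A convexity condition on the closure of $H$ makes it consistent, and this condition covers Markov and hidden Markov processes of bounded order. The condition is the weakest possible among those that involve only the non-ergodic limit points of $H$. No necessary and sufficient condition can be stated in terms of topology and ergodic decomposition.

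Section~\ref{s:lim} contains the lower bounds. As far as closed limits are concerned, a confidence set based on an arbitrarily long sample can achieve exactly what is achievable with one draw from the ergodic decomposition. Also, no confidence set serves all the uniformly testable pairs of hypotheses.

All these are results about existence. We make no claims about computation or rates of convergence.

\section{Preliminaries}\label{s:prel}
We follow the notation of \cite{r09}. The alphabet $A$ is finite, and its first two letters are $0$ and $1$. Write $\S$ for the set of stationary measures on $A^\infty$, and $\E$ for the set of ergodic ones. For a word $B$ put $\rho(B)=\rho(X_{1..|B|}=B)$. List the non-empty words as $B_1,B_2,\dots$ in length-lexicographical order. The \emph{distributional distance} and its empirical version are
$$
d(\rho,\sigma)=\sum_{i\ge1}2^{-i}|\rho(B_i)-\sigma(B_i)|,\qquad
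\hat d(x,\rho)=\sum_{i\ge1}2^{-i}|\nu(x,B_i)-\rho(B_i)|.
$$
Here $\nu(x,B)$ is the frequency of $B$ among the subwords of $x$ of length $|B|$, and is $0$ if $|B|>|x|$. The distance to a set is the infimum of the distances to its members. The metric $d$ induces the weak topology and has convex balls. The set $\S$ is compact and convex, and $\E$ is its set of extreme points \cite{gray}.

For a word $x$, let $\pi_x\in\E$ be the \emph{periodic process} obtained by starting the sequence $xxx\dots$ at a uniformly chosen position of $x$. Thus $\pi_0$ and $\pi_1$ are constant processes. Periodic processes are dense in $\S$ \cite{par}. We write
$$\hat\pi_n:=\pi_{X_{1..n}}.$$

Every $\rho\in\S$ has a unique {\bf ergodic decomposition}, that is, a probability measure $W_\rho$ on $\S$ with $W_\rho(\E)=1$ and $\rho=\int\mu\,dW_\rho(\mu)$. Under $\rho$ the sequence $\hat\pi_n$ converges almost surely, and its limit has law $W_\rho$. Consequently, the decomposition of a mixture is the mixture of the decompositions. Closures and supports are taken in $\S$.

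\begin{definition}[testable hypothesis]
A set $H\subset\E$ is testable if $W_\rho(H)=1$ for all $\rho\in\cl H$.
\end{definition}
A testable set satisfies $H=\cl H\cap\E$.

A {\bf test} maps words to $\{0,1\}$, where $1$ means that $H$ is rejected. It has \emph{level} $\alpha\in(0,1)$ if it outputs $1$ with probability at most $\alpha$ for all $\rho\in H$ and all sample sizes. A test of level $\alpha$ is \emph{consistent} if, under each $\xi\in\E\setminus H$, it almost surely outputs $1$ from some $n$ on. A test of $H_0$ against $H_1$ is \emph{uniformly consistent} if its probability of error tends to $0$ uniformly over $H_0\cup H_1$.

If $H$ has consistent tests at all levels, then $H$ is testable. This is the implication (i)$\Rightarrow$(iii) of \cite[Theorem~1]{r09}, and its proof is not affected by our counterexamples.

\begin{definition}[confidence set]
A confidence set of level $\alpha$ is a map $C$ from words to subsets of $\S$ such that $\rho(\rho\in C(X_{1..n}))\ge1-\alpha$ for all $\rho\in\E$ and all $n$. It rejects $H$ on a sample $x$ if $C(x)\cap H=\emptyset$.
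\end{definition}

\section{Main results}\label{s:main}
Let $H$ be non-empty and testable. The test $\psi^\alpha_H$ of \cite{r09} outputs $1$ when $\hat d(X_{1..n},H)>\gamma_n$, where $\gamma_n$ is the least threshold that gives level $\alpha$. Our negative results apply to a wider class of tests.

\begin{definition}[minimum-distance test]
A test of $H$ is a minimum-distance test if there are a metric $D$ inducing the topology of $\S$, numbers $\gamma_n$, and non-negative numbers $\epsilon_n\to0$ such that, on $x\in A^n$, the test outputs $0$ if $D(\pi_x,H)<\gamma_n-\epsilon_n$, and outputs $1$ if $D(\pi_x,H)>\gamma_n+\epsilon_n$.
\end{definition}
By Lemma~\ref{l:per} below, $\psi_H^\alpha$ is such a test, with $D=d$ and $\epsilon_n=1/n$. For two testable hypotheses, the test $\phi_{H_0,H_1}$ of \cite{r09,r14} outputs $0$ if $\hat d(X_{1..n},H_0)<\hat d(X_{1..n},H_1)$, and $1$ otherwise.

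Let $\mu_p$ be the Markov chain on $\{0,1\}$ that starts uniformly and changes its state with probability $p$ at each step. Put
$$M:=\{\pi_0,\pi_1\}\cup\{\mu_p:0<p\le1\}.$$
These are all the stationary ergodic chains on $\{0,1\}$ with a symmetric transition matrix.

\begin{theorem}[minimum distance fails]\label{th:fail}
The hypothesis $M$ is testable, and the following holds for every $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] No minimum-distance test of $M$ of level $\alpha$ is consistent. Each such test almost surely accepts $M$ from some $n$ on, under every ergodic process in some open set containing $M$. In particular, it does so for i.i.d.\ coins with a small enough bias.
\item[(ii)] There is a finite, hence testable, set $H_1\subset\E\setminus M$ such that
$$\sup_{\rho\in M}\rho\big(\phi_{M,H_1}(X_{1..n})=1\big)>\alpha\quad\text{for all large }n.$$
\end{itemize}
\end{theorem}

This refutes the implication (iii)$\Rightarrow$(ii) of \cite[Theorem~1]{r09} and the first assertion of \cite[Theorem~2]{r09}. The error is in the proof of Lemma~2 there, a lemma on which \cite{r14} also relies. The distance from a word to a fixed process is bounded, up to small terms, by the average distance from its subwords to that process. The bound is then applied to the distance to a set, which requires convexity. For instance, the word $0^m1^m$ is far from $\{\pi_0,\pi_1\}$, although nearly all its short subwords are constant.

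Call a set $K\subset\S$ \emph{extremal} if $t\sigma+(1-t)\tau\in K$, with $\sigma,\tau\in\S$ and $0<t\le1$, implies $\sigma\in K$. Testability asks that the closure of $H$ contain the ergodic components of its members. Extremality asks that it also contain all their sub-mixtures.

\begin{theorem}[the scope of minimum distance]\label{th:scope}
Let $H$ be non-empty and testable.
\begin{itemize}
\item[(i)] If $\cl H$ is extremal, then $\psi^\alpha_H$ is consistent for every $\alpha$.
\item[(ii)] Otherwise there is a testable $H'\supset H$ with $\cl H'\setminus\E=\cl H\setminus\E$ such that, for all small enough $\alpha$, no minimum-distance test of $H'$ of level $\alpha$ is consistent.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iii)] There are countable testable hypotheses $G$ and $G'$, and an affine homeomorphism of $\S$ taking $G$ onto $G'$, such that $\psi^\alpha_{G'}$ is consistent for every $\alpha$, while no minimum-distance test of $G$ is consistent at any level.
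\end{itemize}
\end{theorem}
Affine homeomorphisms of $\S$ preserve closures, mixtures and ergodic decompositions. So, by (iii), no condition expressed in these terms is equivalent to the consistency of $\psi^\alpha_H$.

We now construct a procedure that works for every testable hypothesis. Call a function on $A^\infty$ \emph{local} if it depends on finitely many coordinates, and write $\rho(f)=\int f\,d\rho$. Let $f_1,f_2,\dots$ be a list of all local functions with rational values. For $\rho\in\S$ put
$$q_{j,n}(\rho):=\rho\big(\hat\pi_m(f_j)>0\text{ for some }m\ge n\big),$$
and for $x\in A^n$ define
\begin{equation}\label{eq:C}
C^\alpha(x):=\{\rho\in\S:\ q_{j,n}(\rho)>\alpha2^{-j}\text{ for every $j$ with }\pi_x(f_j)>1\}.
\end{equation}
Thus a process is discarded when some empirical average is large, although under that process it was unlikely to be positive so late.

\begin{theorem}[simultaneous testing]\label{th:sim}
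For every $\alpha\in(0,1)$ the following holds.
\begin{itemize}
\item[(i)] For all $\rho\in\S$ we have $\rho(\rho\in C^\alpha(X_{1..n})\text{ for all }n)\ge1-\alpha$. If $\rho$ is ergodic, then also $\rho\in C^\alpha(X_{1..n})$ from some $n$ on, $\rho$-almost surely.
\item[(ii)] Let $\xi\in\E$. On the event $\{\hat\pi_n\to\xi\}$, which has $\xi$-probability $1$, every $H\subset\S$ such that
\begin{equation}\label{eq:supp}
\xi\notin\supp W_\rho\quad\text{for all }\rho\in\cl H
\end{equation}
is rejected by $C^\alpha$ from some $n$ on. In particular, this is so for every testable $H$ that does not contain $\xi$.
\item[(iii)] If $H_0$ and $H_1$ are non-empty, disjoint and testable, then
$$\lim_{n\to\infty}\ \inf_{\xi\in H_1}\xi\big(C^\alpha(X_{1..m})\cap H_0=\emptyset\text{ for all }m\ge n\big)=1,$$
and there is a uniformly consistent test of $H_0$ against $H_1$.
\end{itemize}
\end{theorem}
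By (i), with probability at least $1-\alpha$ no true hypothesis is ever rejected. The time of rejection in (ii) depends on $H$.

The testable sets are the sets $K\cap\E$, where $K$ is closed and contains $\supp W_\rho$ for each $\rho\in K$. They are therefore the closed sets of a topology on $\E$. In convexity theory it is known as the facial, or structure, topology \cite{eff}. It is the finest topology in which confidence sets can converge, in the following sense. Say that $C$ \emph{shrinks} in a topology $\mathcal T$ on $\E$ if, for every $\xi\in\E$ and every $\mathcal T$-open $O\ni\xi$, we have $C(X_{1..n})\cap\E\subset O$ from some $n$ on, $\xi$-almost surely.

\begin{corollary}
Confidence sets that shrink in $\mathcal T$ exist at all levels if and only if every $\mathcal T$-closed set is testable.
\end{corollary}
Indeed, shrinking means that every $\mathcal T$-closed hypothesis is tested consistently. One direction is Theorem~\ref{th:sim}, and the other is the necessity of testability recalled in Section~\ref{s:prel}. The theorems are proved in Section~\ref{s:proofs}.

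\section{Examples}\label{s:ex}
The applications given in \cite{r09} remain valid, even with the original test. A single ergodic process forms an extremal set, so Theorem~\ref{th:scope}(i) covers goodness of fit.

Next, let $K$ be the set of outputs of stationary Markov chains with at most $k$ states, observed through memoryless channels, and let $\mathcal{HM}^k=K\cap\E$. The set $K$ is a continuous image of a compact parameter set. If a chain is made to restart from its initial distribution with probability $\epsilon$ at each step, then its output is ergodic. Letting $\epsilon\to0$ gives $K=\cl\mathcal{HM}^k$. Each $\rho\in K$ is a finite mixture of the ergodic outputs of the recurrent classes of its chain. If $\rho=t\sigma+(1-t)\tau$ with $t>0$, then $\sigma$ is a mixture of the same outputs, and is obtained by changing the initial distribution. Hence $K$ is extremal and $\mathcal{HM}^k$ is testable.

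The argument for Markov processes of order at most $k$ is the same. In that case one obtains ergodic approximations by mixing the law of $(k+1)$-blocks with the uniform law.

Theorem~\ref{th:sim} adds the following. The least $k$ for which $C^\alpha(X_{1..n})$ meets $\mathcal{HM}^k$ (infinity if there is none) is a lower confidence bound for the number of hidden states, valid at all times. Under every ergodic process it converges almost surely to the least possible number of states, or to infinity if the process is not hidden Markov. Consistent order estimation is of course known \cite{kief}. Here, however, one event of probability at least $1-\alpha$ validates this bound together with the tests of all other testable hypotheses, including $M$.

\section{Limits of confidence sets}\label{s:lim}
We now ask how small a confidence set can eventually be. For $R\subset\S\times\S$ write $R^\rho=\{\sigma:(\sigma,\rho)\in R\}$. Say that $C$ \emph{converges into} $R$ if, for every $\xi\in\E$, the following holds $\xi$-almost surely: whenever $n_k\to\infty$, $\rho_k\in C(X_{1..n_k})$ and $\rho_k\to\rho$, we have $(\xi,\rho)\in R$. For $x\in A^n$ define
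$$C_R(x):=\{\rho\in\S:\ (\pi_x,\rho')\in R\text{ for some $\rho'$ with }d(\rho,\rho')\le1/n\}.$$

\begin{theorem}[attainable limits]\label{th:lim}
Let $R\subset\S\times\S$ be closed, and let $\alpha\in(0,1)$. These conditions are equivalent:
\begin{itemize}
\item[(i)] Some confidence set of level $\alpha$ converges into $R$.
\item[(ii)] $C_R$ has level $\alpha$ and converges into $R$.
\item[(iii)] $W_\rho(R^\rho)\ge1-\alpha$ for every $\rho\in\S$.
\end{itemize}
\end{theorem}
Condition (iii) says that $R$ is a valid confidence rule for a statistician who sees one draw from $W_\rho$. It involves all stationary processes, although coverage is required only for ergodic ones.

For example, take $A=\{0,1\}$ and $\alpha\le1/2$, and let $R$ be given by
$$\alpha\sigma(1)\le\rho(1)\le1-\alpha+\alpha\sigma(1).$$
For each $\rho$ at most one of the two inequalities can fail, and Markov's inequality gives (iii). Conversely, any relation satisfying (iii) contains the pairs $(\xi,t\xi+(1-t)\pi_a)$ for $\xi\in\E$, $\alpha<t\le1$ and $a\in\{0,1\}$. So $[\alpha\xi(1),\,1-\alpha+\alpha\xi(1)]$ is the smallest limiting confidence interval for the probability of a letter. Its length is $1-\alpha$ even when the data are i.i.d.

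A test designed for one pair $H$, $\{\xi\}$ does not need the support condition~\eqref{eq:supp}. One may therefore hope for a confidence set that handles every uniformly testable pair. There is none, even if all the ergodic decompositions involved are discrete.

\begin{theorem}[no confidence set for all pairs]\label{th:pairs}
Let $C$ be any confidence set of level $\alpha\in(0,1)$. There are an i.i.d.\ process $\xi$ and a countable set $H\subset\E\setminus\{\xi\}$ such that:
\begin{itemize}
\item[(i)] the only accumulation point of $H$ is a countable mixture of i.i.d.\ processes different from $\xi$;
\item[(ii)] there is a uniformly consistent test of $H$ against $\{\xi\}$;
\item[(iii)] $\liminf_{n\to\infty}\xi\big(C(X_{1..n})\cap H=\emptyset\big)\le\alpha$.
\end{itemize}
\end{theorem}
By (ii) and \cite[Theorem~3.1]{yao2}, this pair also has tests of every level that eventually reject almost surely under $\xi$. Thus the support in~\eqref{eq:supp} cannot be replaced by the set of atoms, even when the atoms carry all the mass. The proof also shows that closedness cannot be dropped from Theorem~\ref{th:lim}.

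\section{Proofs}\label{s:proofs}
We begin with five lemmas.

\begin{lemma}[periodic approximation]\label{l:per}
Let $x\in A^n$ and $\rho\in\S$, and put $\rho^{(n)}:=\sum_{y\in A^n}\rho(y)\pi_y$. Then
$$|\hat d(x,\rho)-d(\pi_x,\rho)|\le1/n,\qquad d(\rho,\rho^{(n)})\le1/n,$$
and $W_{\rho^{(n)}}$ is the law of $\hat\pi_n$ under $\rho$.
\end{lemma}
\begin{proof}
If $|B|\le n$, then only $|B|-1$ of the $n$ cyclic windows of length $|B|$ wrap around the end of $x$. Hence $|\nu(x,B)-\pi_x(B)|\le(|B|-1)/n$. Taking expectations gives $|\rho(B)-\rho^{(n)}(B)|\le(|B|-1)/n$. Both bounds are trivial if $|B|>n$. Now use $|B_i|\le i$ and $\sum_i2^{-i}(i-1)=1$. The last claim holds because each $\pi_y$ is ergodic.
\end{proof}

For a non-empty testable $H$ and $\Delta>0$ put
$$e_n(H,\Delta):=\sup_{\rho\in H}\rho\big(d(\hat\pi_n,H)\ge\Delta\big).$$

\begin{lemma}[thresholds]\label{l:thr}
Let $H$ be non-empty and testable.
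\begin{itemize}
\item[(a)] If $e_n(H,\Delta)\to0$ for every $\Delta>0$, then $\psi^\alpha_H$ is consistent for every~$\alpha$.
\item[(b)] Suppose that $e_n(H,\Delta)>\alpha$ for some $\Delta>0$ and all $n$ in an infinite set $N$. Consider a minimum-distance test of level $\alpha$ with metric $D$. There is an $\eta>0$ such that, under every $\xi\in\E$ with $D(\xi,H)<\eta$, the test almost surely outputs $0$ for all large $n\in N$. Some such $\xi$ lies outside $H$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{l:per} the thresholds of $\psi_H^\alpha$ tend to $0$. Under $\xi\in\E\setminus H$ we have $\hat d(X_{1..n},H)\to d(\xi,H)$ almost surely, and the limit is positive since $\xi\notin\cl H$.

(b) The set $\{\sigma:d(\sigma,H)\ge\Delta\}$ is non-empty, compact and disjoint from $\cl H$. So $D(\cdot,H)\ge2\eta$ on it for some $\eta>0$. For $n\in N$ the level condition forces $\gamma_n+\epsilon_n\ge2\eta$. Hence $\gamma_n-\epsilon_n>\eta$ for large $n\in N$. The first claim follows, since $D(\hat\pi_n,H)\to D(\xi,H)$ almost surely under $\xi$. Since $\S$ is connected, the open set $\{\sigma:0<D(\sigma,H)<\eta\}$ is non-empty, and it therefore meets $\E$.
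\end{proof}

\begin{lemma}[faces and separation]\label{l:sep}
\leavevmode
\begin{itemize}
\item[(a)] If $H$ is testable, then $F(H):=\cl\conv H$ equals $\{\sigma\in\S:W_\sigma(H)=1\}$. In particular, it is a closed face of $\S$, that is, a closed convex extremal set.
\item[(b)] If $K_0,K_1\subset\S$ are non-empty, disjoint, compact and convex, then there is a $j$ such that $\sigma(f_j)\le-1$ on $K_0$ and $\sigma(f_j)\ge3$ on $K_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The members of $F(H)$ are the mixtures $\sigma=\int\rho\,dQ(\rho)$, where $Q$ is a probability measure on $\cl H$ \cite[Section~1]{ph}. For such a mixture, $W_\sigma(H)=\int W_\rho(H)\,dQ(\rho)=1$. Conversely, if $W_\sigma(H)=1$, take $Q=W_\sigma$. The set is extremal because $W_\sigma$ is affine in $\sigma$.

(b) By the Hahn--Banach theorem, some continuous function on $A^\infty$ strictly separates $K_0$ from $K_1$. After scaling it and adding a constant, its integral is at most $-2$ on $K_0$ and at least $4$ on $K_1$. Approximate it uniformly to within $1$ by some $f_j$.
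\end{proof}

\begin{lemma}[locally uniform deviations]\label{l:dev}
Let $f$ be local, and let $\rho\in\S$ be such that $\mu(f)\le-1$ for $W_\rho$-almost every $\mu$. For every $\epsilon>0$ there are an open set $O\ni\rho$ and an $n_0$ such that
$$\rho'\big(\hat\pi_m(f)>0\text{ for some }m\ge n_0\big)\le\epsilon\quad\text{for all }\rho'\in O.$$
\end{lemma}
This lemma keeps the idea of \cite{r09}, which is to control a long sample by its short subwords. We apply the idea to a linear statistic, for which it is valid. Similar compactness arguments appear in semi-uniform ergodic theorems \cite{ss}.

\begin{proof}
Let $T$ be the shift, and write $A_kf=k^{-1}\sum_{i=0}^{k-1}f\circ T^i$. By the ergodic theorem, $\lim_kA_kf\le-1$ almost surely under $\rho$. By bounded convergence we can fix $k$ so that the local function $g=\max(A_kf+1,0)$ satisfies $\rho(g)<\epsilon/2$. Put $O=\{\rho'\in\S:\rho'(g)<\epsilon/2\}$.

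Suppose that $f$ depends on the first $\ell$ coordinates. Counting boundary terms gives
$$|\hat\pi_m(f)-A_mf|\le\frac{2\ell\|f\|_\infty}m,\qquad|A_mf-A_mA_kf|\le\frac{2k\|f\|_\infty}m.$$
Also $A_kf\le g-1$. Hence, for $m\ge n_0:=4(k+\ell)\|f\|_\infty$, we have $\hat\pi_m(f)\le A_mg-1/2$. The event in the statement therefore implies $\sup_mA_mg>1/2$. By the maximal ergodic inequality, its $\rho'$-probability is at most $2\rho'(g)<\epsilon$.
\end{proof}

\begin{lemma}[a retained point that is not an atom]\label{l:atom}
For each $\theta\in[0,1]$ let $\Gamma_\theta$ be a weakly closed set of probability measures on $[0,1]$. Suppose that every finitely supported probability measure $P$ has an atom $\theta$ with $P\in\Gamma_\theta$. Then there are a point $\theta$ and a purely atomic $P\in\Gamma_\theta$ with $P(\{\theta\})=0$.
\end{lemma}
No regularity in $\theta$ is assumed. A related phenomenon is known in algorithmic randomness, where a purely atomic measure can have random points that are not atoms \cite{por}.

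\begin{proof}
A \emph{position} is a pair $(U,I)$, where $I\subset[0,1]$ is a closed interval of positive length, and $U$ is a finitely supported measure with $U(I)=0$ and total mass $1-m$ for some $m>0$. A \emph{completion} of the position is a measure $U+V$, where $V$ is finitely supported in $I$ and has mass $m$. Call the position \emph{persistent} if every completion $P$ has an atom $\theta\in I$ with $P\in\Gamma_\theta$. By assumption, $(0,[0,1])$ is persistent.

Let $(U,I)$ be persistent. We find a persistent position $(U',I')$ with $U'\ge U$ of mass $1-m/2$, $I'\subset I$ and $|I'|\le|I|/3$. Let $I_0$ and $I_1$ be the two outer thirds of $I$, and fix $y\in I_1$. If $(U+\frac m2\delta_y,I_0)$ is persistent, take it.

Otherwise there is a measure $V$ of mass $m/2$, finitely supported in $I_0$, such that $U+V+\frac m2\delta_y$ lies outside $\Gamma_\theta$ for each atom $\theta$ of $V$. The union of these finitely many sets $\Gamma_\theta$ is closed. So, for a short enough interval $I'\subset I_1$ containing $y$, every completion $P$ of $(U+V,I')$ lies outside this union. But $P$ is also a completion of $(U,I)$, so it has an atom $\theta\in I$ with $P\in\Gamma_\theta$. This $\theta$ is not an atom of $V$, and thus lies in $I'$. Hence $(U+V,I')$ is persistent.

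Iterating, we obtain persistent positions $(U_k,I_k)$ in which the measures $U_k$ increase and have mass $1-2^{-k}$, and the intervals $I_k$ decrease to a point $\theta$. The limit $P$ of the $U_k$ is a purely atomic probability measure. It gives no mass to $\theta$, since no $U_k$ does. The only atom in $I_k$ of the completion $U_k+2^{-k}\delta_\theta$ is $\theta$, so this completion belongs to $\Gamma_\theta$. Letting $k\to\infty$ gives $P\in\Gamma_\theta$.
\end{proof}

In the next two proofs we put $Z=\{0,\frac12,1\}$ and $\rho_*=\frac12(\pi_0+\pi_1)$. If $\rho(0)\in Z$ for all $\rho\in H$, then the first term in the definition of $d$ gives
\begin{equation}\label{eq:Z}
d(\sigma,H)\ge\tfrac12\dist(\sigma(0),Z)\quad\text{for all }\sigma\in\S.
\end{equation}

\smallskip
\noindent{\em Proof of Theorem~\ref{th:fail}.}
The map $p\mapsto\mu_p$ is continuous on $[0,1]$, and $\mu_0=\rho_*$. So $\cl M=M\cup\{\rho_*\}$. Both ergodic components of $\rho_*$ belong to $M$, and thus $M$ is testable.

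Choose $\lambda$ with $1-e^{-\lambda}>\alpha$. Under $\mu_{\lambda/n}$, the times of the changes of state in $X_{1..n}$, divided by $n$, converge in law to a Poisson process of rate $\lambda$ on $[0,1]$. Hence $\hat\pi_n(0)$ converges in law to the time $Y$ spent in state $0$ by a process on $[0,1]$ that starts uniformly and switches at these Poisson times. Given the initial state and that there are $k\ge1$ switches, $Y$ is the sum of some, but not all, of $k+1$ uniform spacings. It then has a density. Therefore $\Pr(Y\notin Z)=1-e^{-\lambda}$, and there is a $\Delta>0$ with $\Pr(\dist(Y,Z)>2\Delta)>\alpha$. The condition on $Y$ is open, so weak convergence and~\eqref{eq:Z} give
\begin{equation}\label{eq:far}
\mu_{\lambda/n}\big(d(\hat\pi_n,M)\ge\Delta\big)>\alpha\quad\text{for all large }n.
\end{equation}
Statement (i) follows from Lemma~\ref{l:thr}(b), because the fair coin $\mu_{1/2}$ belongs to $M$.

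For (ii), note that $\{\sigma:\sigma(0)\in Z\}$ is closed and nowhere dense, so $\E\setminus M$ is dense in $\S$. By compactness there is a finite $H_1\subset\E\setminus M$ with $d(\sigma,H_1)\le\Delta/2$ for all $\sigma\in\S$. For $n>4/\Delta$, on the event in~\eqref{eq:far}, Lemma~\ref{l:per} gives
$$\hat d(X_{1..n},M)\ge\Delta-1/n>\Delta/2+1/n\ge\hat d(X_{1..n},H_1).$$
So $\phi_{M,H_1}$ outputs $1$ on this event.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:scope}.}
(i) We verify the condition of Lemma~\ref{l:thr}(a). If it fails, there are $\Delta,\epsilon>0$, sample sizes $n_m\to\infty$ and processes $\rho_m\in H$ such that the law $Q_m$ of $\hat\pi_{n_m}$ under $\rho_m$ gives mass at least $\epsilon$ to the closed set $L=\{\sigma:d(\sigma,H)\ge\Delta\}$. Along a subsequence, $Q_m\to Q$ weakly and $\rho_m\to\rho\in\cl H$. Then $Q(L)\ge\epsilon$, and $\rho=\int\sigma\,dQ(\sigma)$ by Lemma~\ref{l:per}.

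Let $K$ be the closed ball of radius $\Delta/2$ around a point of $L\cap\supp Q$, and put $t=Q(K)>0$. Since $K$ is compact and convex, $\sigma':=t^{-1}\int_K\sigma\,dQ(\sigma)$ belongs to $K$, and hence not to $\cl H$. But $\rho=t\sigma'+(1-t)\tau$ for some $\tau\in\S$. This contradicts extremality.

(ii) Let $\rho=t\sigma+(1-t)\tau\in\cl H$, with $0<t<1$ and $\sigma\notin\cl H$. Choose words $u_m,v_m$ with $\pi_{u_m}\to\sigma$ and $\pi_{v_m}\to\tau$. Replacing them by powers, we may assume that they have a common length $\ell_m$. Put $a_m=\lceil tm^2\rceil$, and let $\rho_m$ be the periodic process of the word $u_m^{a_m}v_m^{m^2-a_m}$. Counting the windows that cross the two junctions, we get, for each word $B$,
$$\Big|\rho_m(B)-\frac{a_m}{m^2}\pi_{u_m}(B)-\Big(1-\frac{a_m}{m^2}\Big)\pi_{v_m}(B)\Big|\le\frac{2|B|}{m^2}.$$
Hence $\rho_m\to\rho$. Discard the finitely many $\rho_m$ that equal $\sigma$, and let $H'$ be $H$ together with the remaining ones. Then $\cl H'=\cl H\cup H'$. So $H'$ is testable, it has the same non-ergodic limit points as $H$, and $2\Delta:=d(\sigma,H')$ is positive.

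Under $\rho_m$, a sample of size $n_m=m\ell_m$ lies within a copy of $u_m^{a_m}$ with probability at least $(a_m-m)/m^2$, which tends to $t$. On this event the sample is a power of a cyclic shift of $u_m$, so $\hat\pi_{n_m}=\pi_{u_m}$. Thus, for every $\alpha<t$, we have $e_{n_m}(H',\Delta)>\alpha$ for all large $m$. Apply Lemma~\ref{l:thr}(b).

(iii) We approach $\rho_*$ in two ways. In the first, each process alternates between $0$ and $1$ on one time scale. In the second, it uses many scales, and at any sample size at most one of them causes trouble.

For $m\ge2$ let $z_m$ be the concatenation of the $m$ \emph{blocks}
$$\big(0^{m^i}1^{m^i}\big)^{m^{m+1-i}},\qquad i=1,\dots,m,$$
each of length $2m^{m+1}$. Put
$$G=\{\pi_0,\pi_1\}\cup\{\pi_{0^m1^m}:m\ge2\},\qquad G'=\{\pi_0,\pi_1\}\cup\{\pi_{z_m}:m\ge2\}.$$
For a stationary process $\sigma$ on $\{0,1\}$, the word $X_{1..k}$ is non-constant with probability at most $(k-1)(\sigma(01)+\sigma(10))$. Comparing $X$ with the constant sequence $X_1X_1\dots$, and summing as in Lemma~\ref{l:per}, we obtain
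\begin{equation}\label{eq:const}
d\big(\sigma,\ \sigma(0)\pi_0+\sigma(1)\pi_1\big)\le\sigma(01)+\sigma(10).
\end{equation}
In both families the $m$th process has letter probabilities $1/2$ and shortest run of length $m$. So the members of each sequence are distinct, and both sequences converge to $\rho_*$ by~\eqref{eq:const}. Thus $G$ and $G'$ are testable.

\emph{Failure for $G$.} Under $\pi_{0^n1^n}$, the number of zeros in $X_{1..n}$ takes each value in $\{0,\dots,n\}$ with probability at most $1/n$. By~\eqref{eq:Z}, $e_n(G,\Delta)\ge1-8\Delta-3/n$ for $n\ge2$. For every $\alpha<1$, Lemma~\ref{l:thr}(b) applies with a small $\Delta$.

\emph{Consistency for $G'$.} We claim that, for all $n$ and all $m\ge2$,
\begin{equation}\label{eq:multi}
\pi_{z_m}\big(\dist(\hat\pi_n(0),Z)>m^{-1/2}\big)\le3m^{-1/2}.
\end{equation}
In any window of $z_mz_m\dots$ the numbers of zeros and ones differ by at most $m^m$. In a window contained in the $i$th block they differ by at most $m^i$. The first fact proves~\eqref{eq:multi} for $n\ge m^{m+1/2}$.

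For smaller $n$, let $i$ be the index of the block in which the sample starts; it is uniform on $\{1,\dots,m\}$. The sample leaves this block with probability at most $m^{-1/2}$. At most one value of $i$ satisfies $m^{i-1/2}<n<m^{i+1/2}$, and this case has probability at most $1/m$. If $n\ge m^{i+1/2}$ and the sample stays in its block, then $|\hat\pi_n(0)-\frac12|\le m^{-1/2}$. Given a value of $i$ with $n\le m^{i-1/2}$, the sample is constant with probability at least $1-m^{-1/2}$. Adding the three exceptional probabilities gives~\eqref{eq:multi}.

All runs have length at least $m$, so $\hat\pi_n(01)+\hat\pi_n(10)\le1/m+2/n$. The set $\cl G'$ contains $\pi_0$, $\pi_1$ and $\rho_*$. Hence, by~\eqref{eq:const} and~\eqref{eq:multi},
$$\pi_{z_m}\big(d(\hat\pi_n,G')>m^{-1/2}+1/m+2/n\big)\le3m^{-1/2}.$$
This controls all large $m$ at once, and the ergodic theorem handles the finitely many remaining members of $G'$. So $e_n(G',\Delta)\to0$ for each $\Delta>0$, and Lemma~\ref{l:thr}(a) applies.

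\emph{The homeomorphism.} Let $h:\cl G\to\cl G'$ fix $\pi_0$, $\pi_1$ and $\rho_*$, and send $\pi_{0^m1^m}$ to $\pi_{z_m}$. This is a homeomorphism. By Lemma~\ref{l:sep}(a) and the uniqueness of ergodic decompositions,
$$g(\sigma):=\sum_{\mu\in G}W_\sigma(\{\mu\})\,h(\mu)$$
is an affine bijection from $F(G)$ onto $F(G')$. It agrees with $h$ on $\cl G$, and so $g(\int\rho\,dQ)=\int h(\rho)\,dQ$ for every probability measure $Q$ on $\cl G$. The right-hand side is continuous in $Q$. The map $Q\mapsto\int\rho\,dQ$ onto $F(G)$ is a continuous surjection between compact metric spaces, hence a quotient map. Therefore $g$ is continuous, and by compactness it is a homeomorphism.

Finally, we use a theorem of Lindenstrauss, Olsen and Sternfeld \cite[Theorem~2.3]{los}: in a metrizable Choquet simplex whose extreme points are dense, every affine homeomorphism between two proper closed faces extends to an affine homeomorphism of the simplex. The set $\S$ is such a simplex, since ergodic decompositions are unique and $\E$ is dense. So $g$ extends to $\S$.
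\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:sim}.}
(i) Fix $\rho\in\S$. Say that $j$ \emph{excludes} $\rho$ at time $n$ if $\hat\pi_n(f_j)>1$ and $q_{j,n}(\rho)\le\alpha2^{-j}$. Let $n_j$ be the least $n$ for which the second inequality holds. It is not random, and if it does not exist, then $j$ never excludes $\rho$. If $j$ ever excludes $\rho$, then $\hat\pi_m(f_j)>0$ for some $m\ge n_j$. This event has probability $q_{j,n_j}(\rho)\le\alpha2^{-j}$. Summing over $j$ proves the first claim.

By the Borel--Cantelli lemma, almost surely only finitely many indices ever exclude $\rho$. Suppose that $\rho$ is ergodic. If $n_j$ exists, then $\rho(f_j)\le0$, since otherwise $q_{j,n}(\rho)=1$ for all $n$. So, almost surely, $\hat\pi_n(f_j)>1$ holds only finitely often. This proves the second claim.

(ii) Let $\rho\in\cl H$. By Milman's theorem \cite[Section~1]{ph}, the extreme points of $K_0=\cl\conv\supp W_\rho$ lie in $\supp W_\rho$. The process $\xi$ is extreme in $\S$, so~\eqref{eq:supp} implies $\xi\notin K_0$. Lemma~\ref{l:sep}(b) gives a $j$ with $\sigma(f_j)\le-1$ on $K_0$ and $\xi(f_j)\ge3$. By Lemma~\ref{l:dev}, there are an open set $O_\rho\ni\rho$ and an $n_0$ such that $q_{j,n}\le\alpha2^{-j}$ on $O_\rho$ for all $n\ge n_0$.

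If $\hat\pi_n\to\xi$, then $\hat\pi_n(f_j)>1$ for large $n$, and so $C^\alpha(X_{1..n})\cap O_\rho=\emptyset$ for large $n$. Finitely many of the sets $O_\rho$ cover $\cl H$. Hence $H$ is rejected from some $n$ on.

If $H$ is testable and $\xi\notin H$, then $\xi\notin\cl H$, while $\supp W_\rho\subset\cl H$ for all $\rho\in\cl H$. So~\eqref{eq:supp} holds.

(iii) By Lemma~\ref{l:sep}, the faces $F(H_0)$ and $F(H_1)$ are disjoint, and there is a $j$ with $\sigma(f_j)\le-1$ on the first and $\sigma(f_j)\ge3$ on the second. Apply Lemma~\ref{l:dev} to $f_j$ at each point of $F(H_0)$, and to $2-f_j$ at each point of $F(H_1)$. By compactness, as $n\to\infty$,
$$\sup_{\rho\in F(H_0)}q_{j,n}(\rho)\to0,\qquad\sup_{\xi\in F(H_1)}\xi\big(\hat\pi_m(f_j)<2\text{ for some }m\ge n\big)\to0.$$
By the first limit, for large $m$ the inequality $\hat\pi_m(f_j)>1$ makes $C^\alpha$ reject $H_0$. The second limit then gives the first claim. The two limits also show that the test which outputs $1$ exactly when $\hat\pi_n(f_j)>1$ is uniformly consistent.
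\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:lim}.}
Clearly (ii) implies (i). Assume (iii), and let $\rho\in\S$. By Lemma~\ref{l:per},
$$\rho\big(\rho\in C_R(X_{1..n})\big)\ge\rho\big((\hat\pi_n,\rho^{(n)})\in R\big)=W_{\rho^{(n)}}\big(R^{\rho^{(n)}}\big)\ge1-\alpha.$$
Suppose that $\hat\pi_n\to\xi$, $n_k\to\infty$, $\rho_k\in C_R(X_{1..n_k})$ and $\rho_k\to\rho$. Then $(\xi,\rho)$ is a limit of points of $R$, and so belongs to $R$. This proves (ii).

Assume (i), with a confidence set $C$, and let $\rho\in\S$. Since $\E$ is dense, we can choose $\rho_n\in\E$ with $d(\rho_n,\rho)<1/n$ and $\sum_{x\in A^n}|\rho_n(x)-\rho(x)|<1/n$. Then $\rho(\rho_n\in C(X_{1..n}))\ge1-\alpha-1/n$. Hence the event
$$L=\{\rho_n\in C(X_{1..n})\text{ for infinitely many }n\}$$
has $\rho$-probability at least $1-\alpha$. Since $C$ converges into $R$, we have $\xi(L)=0$ for every ergodic $\xi\notin R^\rho$. Therefore $1-\alpha\le\int\xi(L)\,dW_\rho(\xi)\le W_\rho(R^\rho)$, which is (iii).
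\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:pairs}.}
For an open set $O\subset\S$ put
$$T_n(O):=\{x\in A^n:C(x)\cap O\cap\E\ne\emptyset\}.$$
Every ergodic $\rho\in O$ gives this set probability at least $1-\alpha$. Since $\E$ is dense and $\rho\mapsto\rho(T_n(O))$ is continuous,
\begin{equation}\label{eq:T}
\rho(T_n(O))\ge1-\alpha\quad\text{for all $\rho\in O$ and all }n.
\end{equation}
Let $\beta_\theta$ be the i.i.d.\ process on $\{0,1\}$ with $\beta_\theta(1)=\theta$. For a probability measure $P$ on $[0,1]$ put $\beta_P=\int\beta_\theta\,dP(\theta)$; this depends continuously on $P$. Define
$$\Gamma_\theta:=\Big\{P:\ \limsup_{n\to\infty}\beta_\theta(T_n(O))\ge1-\alpha\text{ for every open }O\ni\beta_P\Big\}.$$
An open set that witnesses $P\notin\Gamma_\theta$ does the same for all measures near $P$, so $\Gamma_\theta$ is closed. Suppose that $P$ is finitely supported and that $P\notin\Gamma_\theta$ for each of its atoms $\theta$. The intersection $O$ of the corresponding witnesses then satisfies $\limsup_n\beta_P(T_n(O))<1-\alpha$, contrary to~\eqref{eq:T}.

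So Lemma~\ref{l:atom} applies. It gives a point $\theta$ and a purely atomic $P\in\Gamma_\theta$ with $P(\{\theta\})=0$. The measure $P$ constructed there has infinitely many atoms. Put $\xi=\beta_\theta$ and $\rho=\beta_P$. Then $\rho$ is not ergodic, and $\xi$ and $\rho$ are mutually singular.

Let $O_k$ be the open ball of radius $1/k$ around $\rho$, for all $k$ so large that $1/k<\min(d(\xi,\rho),1-\alpha)$. Choose increasing sample sizes $n_k$ with
$$\xi(T_{n_k}(O_k))\ge1-\alpha-1/k.$$
For each $k$ and each of the finitely many $x\in T_{n_k}(O_k)$, choose one process in $C(x)\cap O_k\cap\E$. Let $H$ consist of the chosen processes. Then $\xi\notin H$, and $\rho$ is the only accumulation point of $H$. This proves (i). On $T_{n_k}(O_k)$ the confidence set meets $H$, which proves (iii).

To prove (ii), fix $\epsilon>0$. By singularity there is an event $L$, determined by finitely many letters, with $\xi(L)>1-\epsilon/2$ and $\rho(L)<\epsilon$. By continuity, $\rho'(L)<\epsilon$ for all but finitely many $\rho'\in H$. Each exception is ergodic and different from $\xi$, and so is singular to $\xi$. Intersecting $L$ with finitely many further events of the same kind, we obtain an event $L_\epsilon$ with $\xi(L_\epsilon)>1-\epsilon$ and $\rho'(L_\epsilon)<\epsilon$ for all $\rho'\in H$. At time $n$, output the indicator of $L_{1/r}$, where $r\le n$ is the largest index for which $L_{1/r}$ is determined by $X_{1..n}$; output $0$ if there is no such index. This test is uniformly consistent.
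\qed

\smallskip
To see that Theorem~\ref{th:lim} needs closedness, let $R$ consist of the pairs $(\sigma,\tau)$ such that $W_\tau$ is not purely atomic or $W_\tau(\{\sigma\})>0$. Then $W_\tau(R^\tau)=1$ for all $\tau\in\S$. In the last proof $(\xi,\rho)\notin R$. Yet, with $\xi$-probability at least $1-\alpha$, the set $C(X_{1..n_k})$ meets $O_k$ for infinitely many $k$. So no confidence set of any level $\alpha<1$ converges into $R$.

\end{document}
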